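\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}
\allowdisplaybreaks
\begin{document}

\title{Polynomial limit points beyond the strong law for simultaneously
testing parameters of Lancaster bivariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider null statistics with a common gamma, Poisson, negative binomial or
Gaussian law. Suppose that each pair has the classical Lancaster distribution,
with correlation $|\rho_{ij}|\le\kappa(\log j)^{-\gamma}$ for $i<j$. We prove
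that, almost surely, every limit point of their empirical distribution has a
polynomial density with respect to the null law. Its degree is at most
$1/\gamma$, and is strictly less than $1/\gamma$ in the Gaussian case. We
construct a sequence that has all these laws as limit points. The worst-case
limiting proportion of rejected true nulls is therefore a step function of
$\gamma$.
\end{abstract}

\section{Introduction}

Large-scale control of the \textit{false discovery rate} \cite{BH} often rests
on replacing the number of false discoveries by its mean. Let
$\zeta_1,\zeta_2,\ldots$ be the statistics of the true null hypotheses, with
common law $\nu$, distribution function $F$ and one-sided p-values
$p_i=1-F(\zeta_i)$. For a threshold $t\in(0,1)$, put $E_t=\{x:1-F(x)\le t\}$.
The number of false discoveries among the first $m$ of them is
\[
V_m(t)=\sum_{i=1}^m1\{p_i\le t\}=m\,\eta_m(E_t),\qquad\text{where }
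\eta_m=\frac1m\sum_{i=1}^m\delta_{\zeta_i}.
\]
The \textit{false discovery proportion} (FDP) is $V_m(t)/(R\vee1)$, where $R$
counts all rejections. A \textit{strong law of large numbers} (SLLN) asserts
that $m^{-1}V_m(t)\to\nu(E_t)$ almost surely.

We take $\nu$ to be gamma with shape $\alpha>0$, Poisson with mean $a>0$,
negative binomial with mass function $(1-c)^\beta c^x(\beta)_x/x!$ (where
$\beta>0$ and $0<c<1$), or standard Gaussian. The first three are the
\textit{half-line cases}. Let $\psi_n$ be the orthonormal polynomials of $\nu$,
with positive leading coefficients. The classical Lancaster distribution
$K_\rho$ is the law of a pair $(X,Y)$ with marginals $\nu$ and
\begin{equation}\label{lanc}
\E[\psi_n(X)\psi_l(Y)]=\rho^n1\{n=l\}\qquad(n,l\ge0);
\end{equation}
see \cite{Griffiths,Koudou}. For Gaussian $\nu$ it is the bivariate Gaussian
law. A sequence is \textit{pairwise Lancaster} if $(\zeta_i,\zeta_j)$ has law
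$K_{\rho_{ij}}$ whenever $i\ne j$. Nothing is assumed about three or more
coordinates.

The effect of correlation on $V_m(t)$ for Gaussian statistics was studied in
\cite{AS,DR,FHG}. Chen and Doerge \cite{CD} obtained the SLLN for Gaussian
pairs under the condition
\begin{equation}\label{old}
m^{-2}\sum\nolimits_{i,j\le m}|\rho_{ij}|=O(m^{-\delta})
\quad\text{for some }\delta>0.
\end{equation}
Chen \cite{Chen} extended this to Lancaster gamma (with $\alpha\le1$), Poisson,
negative binomial and gamma-negative binomial pairs. Both works bound a
variance and apply the criterion of Lyons \cite{Lyons}. That argument still
works with $(\log m)^{-\gamma}$ in place of $m^{-\delta}$ if $\gamma>1$, and it
gives no almost sure information if $\gamma\le1$.

Here we determine what can happen for every $\gamma>0$ when the correlations
satisfy
\begin{equation}\label{decay}
|\rho_{ij}|\le\kappa(\log j)^{-\gamma}\qquad(1\le i<j).
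\end{equation}
Let $\cP_d$ be the set of probability laws $q\nu$ whose density $q$ with
respect to $\nu$ is a polynomial of degree at most $d$. This set is convex and
compact, and $\cP_0=\{\nu\}$. Distances between laws are measured in the
bounded Lipschitz norm, which metrizes weak convergence. Put
\[
d_\gamma=\begin{cases}
\lfloor1/\gamma\rfloor&\text{in the half-line cases},\\
\text{the largest even integer strictly below }1/\gamma
&\text{in the Gaussian case}.
\end{cases}
\]

\begin{theorem}\label{main}
Let $\nu$ be any of the four laws above, and let $\kappa,\gamma>0$.
\begin{enumerate}
\item[(i)] Every pairwise Lancaster sequence satisfying \eqref{decay} has
$\dist(\eta_m,\cP_{d_\gamma})\to0$ almost surely.
\item[(ii)] There is a pairwise Lancaster sequence satisfying \eqref{decay},
with all $\rho_{ij}\ge0$, for which the set of limit points of $(\eta_m)$ is
almost surely equal to $\cP_{d_\gamma}$.
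\end{enumerate}
\end{theorem}

The variance argument accounts for the case $\gamma>1$ of (i). Part (ii) with
$\gamma=1$ shows that, in the half-line cases, $m^{-\delta}$ in \eqref{old}
cannot be replaced by $1/\log m$. Beyond this point the SLLN breaks down one
polynomial degree at a time. The examples are not stationary, and
$\eta_m\to\nu$ in probability for every $\gamma>0$. If gamma and negative
binomial statistics are mixed, (i) applies to each type separately.

The Gaussian case is the most delicate. A \emph{jointly} Gaussian sequence
satisfying \eqref{decay} obeys the SLLN for every $\gamma>0$
(Remark~\ref{joint}). Moreover, Zheng and Zhou \cite{ZZ}, settling a conjecture
of Newman \cite{Newman}, used Hardy's uncertainty principle to show that an
infinite exchangeable sequence with Gaussian pairs is jointly Gaussian. So the
conditionally i.i.d.\ blocks that we use on the half-line have no exact
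Gaussian analogue. We show that, for a block of length $m$, this obstruction
costs only a power of $\log\log m$ in the probability of a deviation. We also
show that such a cost is unavoidable, even when the correlations are unequal.
It is just enough to exclude the degree $1/\gamma$.

The first implication of Theorem~\ref{main} concerns false discoveries. Fix $t$
with $0<\nu(E_t)<1$. The limit points of $m^{-1}V_m(t)$ lie almost surely in
the interval $\{\eta(E_t):\eta\in\cP_{d_\gamma}\}$, and in the example they
fill it. This interval is nondegenerate when $d_\gamma\ge1$: take $q\propto x$
on the half-line, and $q\propto(1+\eps x)^2$ with small $\eps$ in the Gaussian
case. Thus \eqref{decay} guarantees the SLLN \emph{if and only if $\gamma>1$ in
the half-line cases, and if and only if $\gamma\ge1/2$ in the Gaussian case}.

The upper end of the interval can be computed. A nonnegative quadratic is a sum
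of squares of linear polynomials, plus a nonnegative multiple of $x$ if the
domain is $[0,\infty)$. Maximizing over squares is a $2\times2$ eigenvalue
problem. With $\tau=F^{-1}(1-t)$ and $\varphi$ the standard Gaussian density,
the first steps are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Null law&Range&Worst $\limsup m^{-1}V_m(t)$&At $t=0.05$\\
\hline
Exponential&$\gamma>1$&$t$&$0.050$\\
&$1/2<\gamma\le1$&$t(1+\tau)$&$0.200$\\
&$1/3<\gamma\le1/2$&$t\big(\tau+\sqrt{\tau^2+4}\big)^2/4$&$0.544$\\
Gaussian&$\gamma\ge1/2$&$t$&$0.050$\\
&$1/4\le\gamma<1/2$&$t+\varphi(\tau)\big(\tau+\sqrt{\tau^2+4}\big)/2$&$0.268$\\
\hline
\end{tabular}
\end{center}

The second implication concerns estimation of the FDP. Give the plug-in
estimator of \cite{STS} the true number of nulls, so that it equals
$m\nu(E_t)/(R\vee1)$. The ratio of the FDP to this estimate is
$V_m(t)/(m\nu(E_t))$, whatever the false nulls do. So Theorem~\ref{main} gives
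the exact worst-case limit superior of this ratio. For exponential statistics
and $t=0.05$ it is about $4$ at $\gamma=1$ and about $11$ at $\gamma=1/2$. In
particular, the weak dependence assumption of \cite{STS} fails in these
examples.

\section{Proof of Theorem~\ref{main}}

We write $\eta(f)=\int f\,d\eta$. The letter $C$ denotes constants that may
change from line to line and do not depend on $m$, $\rho$ or $L$. Symbols
introduced within a subsection are local to it, unless we refer back to them.

\paragraph{Reduction of (i).}
It suffices to show that, for each $\eps>0$ and all large $m$,
\begin{equation}\label{goal}
\PP\big(\dist(\eta_m,\cP_{d_\gamma})>\eps\big)
\le C_\eps(\log m)^{-1}(\log\log m)^{-3/2}.
\end{equation}
This is the subsequence method of \cite{Lyons}. The bounds are summable along
$m_k=\lceil\exp(k(\log k)^{-1/4})\rceil$. For $m_k\le m<m_{k+1}$ we have
$\dist(\eta_m,\eta_{m_k})\le2(1-m_k/m_{k+1})$, which tends to $0$.

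\begin{lemma}\label{mom}
If probability laws $\eta^{(k)}$ with finite moments satisfy
$\eta^{(k)}(\psi_n)\to0$ for every $n>d$, then $\dist(\eta^{(k)},\cP_d)\to0$.
\end{lemma}

\begin{proof}
For even $n>d$ we have $x^n\le C_n(C_n+\psi_n(x))$. Hence every moment is
bounded, the sequence is tight, and moments converge along weakly convergent
subsequences. A limit $\eta$ has the same moments as the signed measure $q\nu$,
where $q=\sum_{n\le d}\eta(\psi_n)\psi_n$. In particular,
$\int\cosh(\theta x)\,d\eta=\int\cosh(\theta x)q\,d\nu<\infty$ for small
$\theta$. The two Fourier transforms are then analytic in a strip and have the
same Taylor series at $0$. So $\eta=q\nu\in\cP_d$.
\end{proof}

By Lemma~\ref{mom}, for each $\eps$ there are $N$ and $\eps'>0$ such that
$\max_{d<n\le N}|\eta(\psi_n)|\le\eps'$ implies $\dist(\eta,\cP_d)\le\eps$. For
$n>d$, \eqref{lanc} and \eqref{decay} give
\[
\E[\eta_m(\psi_n)^2]=m^{-2}\sum\nolimits_{i,j\le m}\rho_{ij}^n
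\le C(\log m)^{-\gamma(d+1)}.
\]
Take $d=\lfloor1/\gamma\rfloor$. Chebyshev's inequality proves \eqref{goal} in
the half-line cases. For Gaussian $\nu$ we have $\cP_{2k+1}=\cP_{2k}$, so
\eqref{goal} also follows unless $1/\gamma$ is an even integer. That case is
treated in Section~\ref{endpoint}.

\paragraph{Reduction of (ii).}
Let $d=d_\gamma$. If $d=0$, an i.i.d.\ sequence will do. Otherwise we prove the
following, with $A=0$ in the half-line cases and $A=3(d+2)$ in the Gaussian
case.

\begin{description}
\item[(B)] For each $q\nu\in\cP_d$ and $\eps>0$ there are $c_0,\rho_0,m_0>0$
with this property. For $0<\rho\le\rho_0$ and $m\ge m_0$, some random
$m$-vector has all pair laws equal to $K_\rho$, and its empirical law is within
$\eps$ of $q\nu$ with probability at least $c_0\rho^d(\log\log m)^{-A}$.
\end{description}

Assume (B). Choose laws $q_l\nu\in\cP_d$ whose set of limit points is $\cP_d$.
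We build the sequence in stages from mutually independent blocks.

At stage $l$, first append independent variables of law $\nu$ until the current
length $n$ is large. Then, for $k=1,2,\ldots$, fill the indices in
$(n(l+1)^{k-1},n(l+1)^k]$ using (B) with
\[
q=q_l,\qquad\eps=1/l,\qquad\rho=\kappa\big(\log(n(l+1)^k)\big)^{-\gamma}.
\]
This respects \eqref{decay}, and pairs from different blocks have law $K_0$.
The $k$th block succeeds with probability at least
$c_lk^{-\gamma d}(\log(k+2))^{-A}$ for some $c_l>0$. These probabilities have
an infinite sum, because either $\gamma d<1$, or $\gamma d=1$ and $A=0$. End
the stage when their sum exceeds $l$.

All blocks of stage $l$ fail with probability at most $e^{-l}$. At the right
end $m$ of a successful block, $\dist(\eta_m,q_l\nu)\le3/l$. By the
Borel--Cantelli lemma, almost surely every law in $\cP_d$ is a limit point. By
(i) there are no others.

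\paragraph{Sums of squares.}
Suppose that a finite measure on $\mathbb R^2$ has the form
$\int h\otimes h\,\pi(dh)$, where each $h$ is a nonnegative measure of mass
$|h|\in(0,\infty)$. Then it is the marginal on every pair of coordinates of
\begin{equation}\label{lift}
\mathbb Q=\int|h|^2\,(h/|h|)^{\otimes m}\,\pi(dh).
\end{equation}
If $h/|h|$ is close enough to $q\nu$ in total variation and $m$ is large, an
i.i.d.\ $m$-sample from $h/|h|$ has empirical law within $\eps$ of $q\nu$ with
probability at least $1/2$. To see this, couple it with a sample from $q\nu$.
We therefore look for representations in which such $h$ carry enough weight.

The tool is a fact familiar from the description of the interior of the
completely positive cone \cite{DS,Dickinson}. We identify polynomials of degree
at most $d$ with their coefficient vectors, and $\ell\otimes\ell$ with the
matrix $\ell\ell^{\mathsf T}$.

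\begin{lemma}\label{open}
Let $\ell_0,\ldots,\ell_d$ be a basis contained in an open set $\mathcal O$ of
polynomials of degree at most $d$. Every symmetric matrix $\Sigma$ near
$\sum_n\ell_n\otimes\ell_n$ equals $\sum_{n=0}^d\ell_n'\otimes\ell_n'$, with
$\ell_n'\in\mathcal O$ depending continuously on $\Sigma$.
\end{lemma}

\begin{proof}
Let $W$ have columns $\ell_n$, and take the columns of
$W(W^{-1}\Sigma W^{-\mathsf T})^{1/2}$.
\end{proof}

\begin{lemma}\label{half}
In a half-line case, suppose that for small $\rho>0$
\begin{equation}\label{rep}
K_\rho=\sum_{n\ge0}w_n(h_n\nu_\rho)^{\otimes2},\qquad
h_n=\sum_{j=0}^n\binom nj(1-\sigma)^{n-j}\sigma^je_j .
\end{equation}
Here $w_n>0$ does not depend on $\rho$, the law $\nu_\rho$ has the same support
as $\nu$, and $e_j$ is a polynomial of degree $j$ that is nonnegative on this
support. Suppose also that, as $\rho\to0$,
\begin{itemize}
\item $\sigma/\sqrt\rho$ has a positive finite limit;
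\item $e_j$ tends to a polynomial of degree $j$ with positive leading
coefficient;
\item $q\nu_\rho\to q\nu$ in total variation for every polynomial $q$.
\end{itemize}
Then {\rm(B)} holds with $A=0$.
\end{lemma}

\begin{proof}
The polynomial $\ell_{n,\rho}(y)=\sqrt{w_n}\,h_n(y/\sqrt\rho)$ converges to a
polynomial $\ell_n$ of degree $n$ with $n+1$ positive coefficients. So
$\ell_0,\ldots,\ell_d$ is a basis. Let $\mathcal O$ consist of the polynomials
of degree $d$ with all $d+1$ coefficients positive. It contains $\ell_d$. For
$n=0,\ldots,d-1$ in turn, replace $(\ell_n,\ell_d)$ by
\[
(\ell_n\cos\theta+\ell_d\sin\theta,\ \ell_d\cos\theta-\ell_n\sin\theta)
\]
with a small $\theta>0$. This preserves $\sum_{n\le d}\ell_n\otimes\ell_n$ and
moves the whole basis into $\mathcal O$.

The coefficients of $p(y)=\rho^{d/2}q(y/\sqrt\rho)$ stay bounded as $\rho\to0$.
By Lemma~\ref{open}, there is $\delta>0$ such that for all small $\rho$
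\[
\sum_{n\le d}\ell_{n,\rho}\otimes\ell_{n,\rho}
=\delta\,p\otimes p+\sum_{n\le d}\ell_n'\otimes\ell_n',
\qquad\ell_n'\in\mathcal O.
\]
Substitute $y=\sqrt\rho\,x$ and insert this into \eqref{rep}. Then $K_\rho$ is
the sum of $\delta\rho^d(q\nu_\rho)^{\otimes2}$ and of tensor squares of other
nonnegative measures. Since $q\nu_\rho\to q\nu$, formula \eqref{lift} gives
(B).
\end{proof}

In the next three subsections we derive \eqref{rep}. The limit conditions of
Lemma~\ref{half} are evident from the formulas, the last one by dominated
convergence. The transforms of $K_\rho$ that we start from are classical, and
follow from \eqref{lanc} and the generating functions of the $\psi_n$.

\subsection{The Lancaster bivariate gamma distribution}\label{gam}

For $u,v\ge0$ we have $\E e^{-uX-vY}=[(1+u)(1+v)-\rho uv]^{-\alpha}$. Put
\[
b=1-\sqrt{\rho/2},\qquad\sigma=\frac{1-b}{b},\qquad
k(u)=1-\sigma+\frac{\sigma}{1+bu}=\frac{1+(2b-1)u}{1+bu}.
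\]
Then
\[
(1+u)(1+v)-\rho uv=2(1+bu)(1+bv)\big[1-\tfrac12k(u)k(v)\big].
\]
By the binomial series, the transform equals
\begin{equation}\label{series}
\sum_{n\ge0}w_n\,\frac{k(u)^n}{(1+bu)^\alpha}\,\frac{k(v)^n}{(1+bv)^\alpha},
\qquad w_n=\frac{(\alpha)_n}{2^{\alpha+n}n!}.
\end{equation}
Let $\nu_\rho$ be gamma with shape $\alpha$ and scale $b$. Then
$(1+bu)^{-\alpha-j}$ is the Laplace transform of $e_j\nu_\rho$, where
$e_j(x)=(x/b)^j/(\alpha)_j$. Expanding $k(u)^n$ gives \eqref{rep}.

\subsection{The Lancaster bivariate Poisson distribution}

Here $\E[(1+u)^X(1+v)^Y]=\exp\{a(u+v+\rho uv)\}$. With $\sigma=\sqrt\rho$,
\[
u+v+\rho uv=(1-\sigma)(u+v)-1+(1+\sigma u)(1+\sigma v).
\]
Expand the exponential of the last term, and write
$1+\sigma u=1-\sigma+\sigma(1+u)$. Let $\nu_\rho$ be Poisson with mean
$a'=a(1-\sigma)$. Then $(1+u)^je^{a'u}$ is the transform of $e_j\nu_\rho$,
where $e_j(x)=x(x-1)\cdots(x-j+1)/(a')^j$. This gives \eqref{rep} with
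$w_n=e^{-a}a^n/n!$.

\subsection{The Lancaster bivariate negative binomial distribution}

For $z_1,z_2\in[0,1]$, set $u=c(1-z_1)/(1-c)$ and $v=c(1-z_2)/(1-c)$. Then
\[
\E[z_1^Xz_2^Y]=[(1+u)(1+v)-(\rho/c)uv]^{-\beta}.
\]
For small $\rho$, use \eqref{series} with $(\beta,\rho/c)$ in place of
$(\alpha,\rho)$. Let $\nu_\rho$ be negative binomial with parameters $\beta$
and $c'=bc/(1-c+bc)$. The function $(1+bu)^{-\beta-j}$ generates the negative
binomial law with parameters $(\beta+j,c')$. That law is $e_j\nu_\rho$, where
$e_j(x)=(1-c')^j(\beta+x)_j/(\beta)_j$. This gives \eqref{rep}, and completes
the proof of Theorem~\ref{main} in the half-line cases.

\subsection{The bivariate Gaussian distribution: the construction}

We first write the Gaussian kernel as a sum of squares up to a very small
error, and then remove the error. Put $\sinc z=z^{-1}\sin z$. For large $L$,
define
\[
\lambda=(\log L)^{-3},\qquad
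\omega(z)=\prod_{1\le j\le L^2}\sinc^2(\lambda z^2/j).
\]
Such products are a classical way to obtain decay at small exponential type
\cite{Ingham}. On the real line, $0\le\omega\le1$ and
$\omega(x)\ge1-C\lambda^2x^4$.

\begin{lemma}\label{split}
Fix real polynomials $\ell_0,\ldots,\ell_d$ of degree at most $d$, and let
$g_n=\ell_n\omega\varphi$. For large $L$ there are nonnegative
$G_\pm\in L^2(\mathbb R)$ such that, uniformly in $x,y\in\mathbb R$,
\begin{align*}
(\varphi*\varphi)(x-y)={}&\frac12\sum_\pm\int G_\pm(x-z)G_\pm(y-z)\,dz\\
&+\lambda^{d+2}\sum_{n=0}^d\int g_n(x-z)g_n(y-z)\,dz+O(e^{-L^2/128}).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: the transforms of $g_n$.}
Let $\Lambda=4\lambda\sum_{j\le L^2}j^{-1}$, so that $\Lambda^2/\lambda\to0$.
We have $|\sinc w|\le e^{|\im w|}\min(1,|w|^{-1})$. Each factor of $\omega$
with $j\le\frac\lambda2\min(|z|^2,L^2)$ therefore gains $1/4$, and
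\[
|\omega(z)|\le4\exp\big\{\Lambda|\re z||\im z|
-\tfrac\lambda2\min(|z|^2,L^2)\big\}.
\]
Let $Z$ be standard Gaussian. A contour shift gives
\[
\hat g_n(s)=\int e^{\ii sx}g_n(x)\,dx=e^{-s^2/2}b_n(s),\qquad
b_n(s)=\E[(\ell_n\omega)(Z+\ii s)].
\]
For $s=u+\ii v$ we have $\Lambda|uZ|\le Z^2/8+2\Lambda^2u^2$ and
$|Z+\ii s|^2\ge|s|^2/2-Z^2$. Hence
\begin{equation}\label{bn}
|b_n(s)|\le C(1+|s|)^d\exp\big\{\Lambda|uv|+2\Lambda^2u^2
-\tfrac\lambda4\min(|s|^2,L^2)\big\}.
\end{equation}
Define an entire function $B$ by $B(s^2)=\lambda^{d+2}\sum_nb_n(s)b_n(-s)$. For
real $s$ this equals $\lambda^{d+2}\sum_n|b_n(s)|^2$, so $B$ is real on
$\mathbb R$. Use $2\Lambda^2\le\lambda/16$ and
$(1+|s|)^d\le C\lambda^{-d/2}e^{\lambda|s|^2/16}$ in \eqref{bn} to obtain
\begin{equation}\label{Bb}
|B(w)|\le C\lambda^2\exp\{\Lambda|\im w|-\lambda|w|/4\}\qquad(|w|\le L^2).
\end{equation}

\emph{Step 2: a Wiener--Hopf factorization of $1-B$.}
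On the rectangle $|\re w|\le L^2/2$, $|\im w|\le1$, the function $f=\log(1-B)$
is analytic and satisfies $|f(w)|\le C\lambda^2e^{-\lambda|w|/4}$. For nonreal
$w$ with $|w|<L^2/4$, put
\[
H(w)=\frac1{2\pi\ii}\int_{-L^2/2}^{L^2/2}\frac{f(x)}{x-w}\,dx.
\]
Move the path to the half of the rectangle's boundary on the other side of the
real axis from $w$. It is then at distance at least $1$ from $w$. So
$|H(w)|\le C\lambda$, and $H$ has continuous boundary values $H_+$ from above
and $H_-$ from below. The residue theorem gives $H_+-H_-=f$, and conjugation
gives $H_-=-\overline{H_+}$.

Let $U=e^H$ above the axis and $U=(1-B)e^H$ below it. The boundary values
agree, so $U$ is analytic in $|w|<L^2/4$. It satisfies
$|U-1|\le C(\lambda+|B|)$, and $|U|^2=1-B$ on the real diameter. Set
\[
U_\pm(w)=\tfrac{1\mp\ii}2\,U(w)+\tfrac{1\pm\ii}2\,\overline{U(\bar w)}.
\]
These functions are analytic. For real $w$ they equal $\re U\pm\im U$, so
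\begin{equation}\label{fact}
\tfrac12(U_+^2+U_-^2)+B=1.
\end{equation}
Since $2\Lambda|uv|-\lambda v^2/4\le4\Lambda^2u^2/\lambda\le u^2/8$, the bound
\eqref{Bb} also gives
\begin{equation}\label{near}
|U_\pm(s^2)-1|\le C\lambda e^{u^2/8}\qquad(s=u+\ii v,\ |s|<L/2).
\end{equation}

\emph{Step 3: positivity.}
With $M=L/4$, define the real even functions
\[
\tilde G_\pm(x)=\frac1{2\pi}\int_{-M}^Me^{-\ii sx-s^2/2}U_\pm(s^2)\,ds.
\]
Their $L^2$ norms are bounded. Consider the asserted identity with
$\tilde G_\pm$ in place of $G_\pm$. Without the error term, its two sides are
functions of $x-y$. By \eqref{fact}, their Fourier transforms agree on
$[-M,M]$. By \eqref{bn}, both transforms are $O(e^{-s^2/2})$ elsewhere. So this
version holds with error $O(e^{-M^2/2})$.

For $x\ge0$, move the path in $\tilde G_\pm(x)$ to the other three sides of the
rectangle with corners $\pm M$ and $\pm M-\ii\min(x,M/2)$. At $s=u-\ii v$ with
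$0\le v\le x$ we have $|e^{-\ii sx-s^2/2}|\le e^{-vx/2-u^2/2}$. By
\eqref{near}, the vertical sides contribute $O(e^{-3M^2/8}\min(M,1/x))$.

If $x\le M/2$, the exponential on the horizontal side equals
$e^{-x^2/2-u^2/2}$. That side contributes $\varphi(x)(1+o(1))$ uniformly, and
so $\tilde G_\pm(x)>0$. If $x>M/2$, it contributes $O(e^{-Mx/4})$. Hence the
negative part of $\tilde G_\pm$ has $L^2$ norm $O(e^{-M^2/8})$. Take
$G_\pm=\max(\tilde G_\pm,0)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

We now prove (B) for even $d$. Let $T=\log m$, $L=T^2$ and $I=[-T,T]$. The
density of $K_\rho$ is
\[
K_\rho(x,y)=e_\rho(x)e_\rho(y)(\varphi*\varphi)(\sigma x-\sigma y),
\]
where $\sigma^2=2\rho/(1-\rho^2)$ and
$e_\rho(x)=(\pi(1-\rho^2))^{-1/4}e^{-x^2/(2+2\rho)}$.

Let $\mathcal O$ be the open set of polynomials of exact degree $d$ that are
strictly positive on $\mathbb R$. Choose a basis $\ell_0,\ldots,\ell_d$ in
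$\mathcal O$, and put $p(y)=\sigma^dq(y/\sigma)$. By Lemma~\ref{open}, there
are $\delta,z_0>0$ such that, for $|z|\le z_0$ and small $\rho$,
\[
\sum_n\ell_n(\cdot-z)^{\otimes2}
=\delta\,p\otimes p+\sum_n(\ell_{n,z}')^{\otimes2},
\]
with $\ell'_{n,z}\in\mathcal O$ continuous in $z$. Insert this into
Lemma~\ref{split}, rescale by $\sigma$, and multiply by
$(e_\rho1_I)^{\otimes2}$. We obtain a mixture $\tilde K$ of tensor squares of
nonnegative functions supported on $I$, with
\[
|\tilde K-K_\rho|\le Ce^{-T^4/128}\quad\text{on }I^2.
\]
One part of this mixture is
\[
\delta\lambda^{d+2}\sigma^{2d}\int_{-z_0}^{z_0}h_z\otimes h_z\,dz,\qquad
h_z(x)=q(x)e_\rho(x)(\omega\varphi)(\sigma x-z)1_I(x).
\]
As $\rho\to0$ and $m\to\infty$, dominated convergence shows that $h_z$ tends in
$L^1$ to a fixed positive multiple of $\varphi(z)q\varphi$, uniformly in
$|z|\le z_0$. Let $\mathbb Q$ be the finite measure obtained from this
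representation of $\tilde K$ by \eqref{lift}. For small $\rho$ and large $m$ it
gives the event in (B) mass at least $c_1\rho^d\lambda^{d+2}$, where $c_1>0$
and $\lambda=(2\log\log m)^{-3}$.

It remains to make the pair laws exact. Let $\varphi_z$ be the
$N(\sqrt\rho\,z,1-\rho)$ density. Let
$\mathbb G=\int\varphi_z^{\otimes m}\varphi(z)\,dz$ be the equicorrelated
Gaussian law, and let $\mathbb G'$ be its restriction to $I^m$. Assume
$\rho\le1/4$. Under $\mathbb G$, given two coordinates in $I$, any other
coordinate is Gaussian with mean in $[-T/2,T/2]$ and variance at most $1$. Let
$D$ be the pair density of $\mathbb G'$ minus $\tilde K$. Then $D$ is
symmetric, is supported on $I^2$, and satisfies
\[
|D|\le2me^{-T^2/8}K_\rho+Ce^{-T^4/128}.
\]
For $|z|\le1$ and $(x,y)\in I^2$, the logarithms of $K_\rho(x,y)$ and of
$\varphi_z(x)\varphi_z(y)$ are both
$-(x^2+y^2)/2+O(1+\sqrt\rho\,T^2)$. So, if $\rho_0$ is small enough,
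$\chi=D/\varphi_z^{\otimes2}$ satisfies
$\|\chi\|_\infty\le Cme^{-T^2/16}=o(m^{-2})$.

Take the Hoeffding decomposition
$\chi(x,y)=\chi_0+\chi_1(x)+\chi_1(y)+\chi_2(x,y)$, in which $\chi_1$ and
$\chi_2$ have mean zero in each variable under $\varphi_z$. Define
\[
\Psi_z=\chi_0+\sum_i\chi_1(x_i)+\sum_{i<j}\chi_2(x_i,x_j),\qquad
\mathbb D=\frac12\int_{-1}^1\Psi_z\,\varphi_z^{\otimes m}\,dz.
\]
Every pair marginal of the signed measure $\mathbb D$ is $D$. Since
$\|\Psi_z\|_\infty=o(1)$, we have $|\mathbb D|\le\mathbb G$ for large $m$.
Therefore
\[
\mathbb G+\tfrac12(\mathbb Q+\mathbb D-\mathbb G')\ \ge\ \tfrac12\mathbb Q.
\]
Every pair marginal of the left side is exactly $K_\rho$, so it is a
probability measure. This proves (B) with $A=3(d+2)$, and hence (ii).

\subsection{The bivariate Gaussian distribution: the boundary exponents}
\label{endpoint}

Let $d=1/\gamma$ be an even integer, so that $d_\gamma=d-2$. We prove
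\eqref{goal}. Put
\[
T=\log m,\qquad r=\kappa(T/2)^{-\gamma},\qquad M=T^{1/8}.
\]
Then $|\rho_{ij}|\le r$ for distinct $i,j\in(\sqrt m,m]$. Also $r\to0$, and
$1/r\le CT^{1/2}$ because $\gamma\le1/2$.

We first find sets of indices on which the correlation is nearly constant. The
argument trades entropy against covariance, in the spirit of \cite{Eldan}.

\begin{lemma}\label{cell}
For large $m$, every set $W$ of at least $m^{3/4}$ indices in $(\sqrt m,m]$
contains a nonempty set $S$ such that, for some $\bar\rho\in[0,2r]$,
\begin{equation}\label{flat}
|S|^{-2}\sum_{i,j\in S}\exp\big(M|\rho_{ij}-\bar\rho|/r\big)\le C.
\end{equation}
\end{lemma}

\begin{proof}
Work in $L^2(\PP)$ and write $\bar\zeta_S=|S|^{-1}\sum_{i\in S}\zeta_i$. Choose
a nonempty $S\subseteq W$ maximizing
\[
\log|S|+\frac{T}{4r}\min(\|\bar\zeta_S\|^2,2r).
\]
Comparison with $W$ gives $|S|\ge m^{1/4}$. Any $S'\subseteq W$ with
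$|S'|\ge1/r$ has $\|\bar\zeta_{S'}\|^2\le2r$. So the truncation at $2r$ is
inactive for all the sets used below. Put $\bar\zeta=\bar\zeta_S$,
$\bar\rho=\|\bar\zeta\|^2$ and $h=T^{1/4}$.

Deleting $i$ from $S$ changes $\bar\zeta$ by $-(\zeta_i-\bar\zeta)/(|S|-1)$ and
lowers $\log|S|$ by at most $1/(|S|-1)$. Maximality thus gives
$\langle\zeta_i-\bar\zeta,\bar\zeta\rangle\ge-2r/T$ for $i\in S$. If
$S'\subseteq S$ and $|S'|\ge e^{-h}|S|$, it also gives
$\|\bar\zeta_{S'}\|^2\le\bar\rho+4rh/T$. For such $S'$,
\[
\|\bar\zeta_{S'}-\bar\zeta\|^2
=\|\bar\zeta_{S'}\|^2-\bar\rho
-2\langle\bar\zeta_{S'}-\bar\zeta,\bar\zeta\rangle
\le8rh/T=:\Delta^2.
\]
Consequently, for each $Y$ with $\|Y\|\le1$, at most $2e^{-h}|S|$ indices
$i\in S$ satisfy $|\langle\zeta_i-\bar\zeta,Y\rangle|>\Delta$. Since
\[
\rho_{ij}-\bar\rho=\langle\zeta_i-\bar\zeta,\zeta_j\rangle
+\langle\zeta_j-\bar\zeta,\bar\zeta\rangle,
\]
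all but a fraction $4e^{-h}$ of the pairs have
$|\rho_{ij}-\bar\rho|\le2\Delta\le Cr/M$. The remaining pairs have
$|\rho_{ij}-\bar\rho|\le3r$ off the diagonal, and $|\rho_{ii}-\bar\rho|\le1$ on
it. The left side of \eqref{flat} is therefore at most
$C+4e^{3M-h}+m^{-1/4}e^{M/r}$. This is bounded, since $M/r\le CT^{5/8}$.
\end{proof}

Fix such a set $S$, and let $\eta_S$ be the empirical law of
$(\zeta_i)_{i\in S}$. Define
\[
\Phi(s)=e^{-(1-\bar\rho)s^2/2}\int e^{sx}\,d\eta_S(x)=\sum_{n\ge0}\xi_ns^n.
\]
Because the pairs are Gaussian,
\[
\E[\Phi(s)\Phi(s')]=e^{\bar\rho(s+s')^2/2}\,
|S|^{-2}\sum_{i,j\in S}e^{(\rho_{ij}-\bar\rho)ss'}.
\]
Let $r|s|^2\le M$. Taking $s'=\bar s$ and using \eqref{flat} gives
\begin{equation}\label{all}
\E|\Phi(s)|^2\le Ce^{4r(\re s)^2}.
\end{equation}
Parseval's identity on the circle $|s|=r^{-1/2}$ then yields
$\E\xi_n^2\le Cr^n$.

To improve on this in degree $d$, we use the two positivity properties behind
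the proof in \cite{ZZ}. If $s$ is real or purely imaginary, then
$\Phi(s)\Phi(-s)\ge0$. For such $s$ with $r|s|^2\le M$, taking $s'=-s$ gives
\begin{equation}\label{axes}
\E|\Phi(s)\Phi(-s)|\le C.
\end{equation}
The coefficient of $s^{2d}$ in $\Phi(s)\Phi(-s)$ is
\begin{equation}\label{Xi}
\Xi=\xi_d^2+2\sum_{n<d}(-1)^n\xi_n\xi_{2d-n}.
\end{equation}
Define an entire function $f$ by
$f(-rs^2)=C_1^{-1}\E[\operatorname{sgn}(\Xi)\Phi(s)\Phi(-s)]$. For a suitable
constant $C_1$, \eqref{all} and \eqref{axes} imply
\[
|f|\le1\ \text{ on }[-M,M],\qquad
\log|f(w)|\le2(|w|-\re w)\ \text{ for }|w|\le M.
\]

We now run the Phragm\'en--Lindel\"of argument for Hardy's theorem
\cite{Hardy} in a finite sector. Let $\theta=(\log M)^{-3/4}$. On the sector
$\theta<\arg w<\pi$, $|w|<M$, the function $\log|f(w)|-2\theta\im w$ is
subharmonic. It is at most $0$ on the two radii and at most $4M$ on the arc.
Mapping the sector onto a half-disc shows that the arc has harmonic measure at
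most $C(|w|/M)^{\pi/(\pi-\theta)}$ at $w$. Hence
\[
\log|f(w)|\le2\theta|w|+C|w|(|w|/M)^{\theta/\pi}.
\]
The right side is bounded for $|w|\le1/\theta$, since
$\theta\log M=(\log M)^{1/4}$. The same argument applies in the reflected
sector. For $|\arg w|\le\theta$ we have $\log|f(w)|\le\theta^2|w|$ directly.
Thus $|f|\le C$ on $|w|\le1/\theta$, and Cauchy's estimate for the coefficient
of $w^d$ gives
\begin{equation}\label{gain}
\E|\Xi|\le C(r\theta)^d.
\end{equation}

Next consider any deterministic sequence of finitely supported laws $\eta$, and
values $\bar\rho$, along which $\bar\rho$, $\Xi$ and all $\xi_n$ with $n>d$
tend to $0$. The number $n!\,\xi_n$ is the integral of a monic polynomial of
degree $n$, which tends to $\sqrt{n!}\,\psi_n$ as $\bar\rho\to0$. As in
Lemma~\ref{mom}, every moment of $\eta$ is bounded, and hence so is every
$\xi_n$. By \eqref{Xi}, $\xi_d\to0$. So $\eta(\psi_n)\to0$ for all $n\ge d$,
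and by Lemma~\ref{mom} the laws approach $\cP_{d-1}=\cP_{d-2}$.

It follows that for each $\eps$ there are $N$ and $\eps'>0$ such that
$\dist(\eta_S,\cP_{d-2})\le\eps$ whenever
$\bar\rho,|\Xi|,|\xi_{d+1}|,\ldots,|\xi_N|$ are all at most $\eps'$. By
\eqref{gain} and the bound $\E\xi_n^2\le Cr^n$, for large $m$,
\begin{equation}\label{bad}
\PP\big(\dist(\eta_S,\cP_{d-2})>\eps\big)
\le C_\eps\big((r\theta)^d+r^{d+1}\big)
\le\frac{C_\eps}{T(\log T)^{3/2}}.
\end{equation}
Here we used $r^d=O(1/T)$ and $d\ge2$.

Apply Lemma~\ref{cell} repeatedly to partition all but at most $2m^{3/4}$ of
the indices $1,\ldots,m$ into deterministic sets $S$ of this kind. Let $J$ be
the fraction of the $m$ indices that lie in sets with
$\dist(\eta_S,\cP_{d-2})>\eps$. Then $\E J$ obeys the bound in \eqref{bad}. By
convexity of $\cP_{d-2}$,
\[
\dist(\eta_m,\cP_{d-2})\le\eps+2J+4m^{-1/4}.
\]
Markov's inequality for $J$ gives \eqref{goal} with $4\eps$ in place of $\eps$.
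This completes the proof of Theorem~\ref{main}.\qed

\begin{remark}\label{joint}
Suppose that the sequence is jointly Gaussian. By \eqref{decay}, the
correlation matrix of its first $m$ terms has operator norm
$O(m(\log m)^{-\gamma})$. For bounded $1$-Lipschitz $f$, Gaussian concentration
gives $\PP(|\eta_m(f)-\nu(f)|>\eps)\le2\exp\{-\eps^2(\log m)^\gamma/C\}$. This
is summable along $(m_k)$, so $\eta_m\to\nu$ almost surely for every
$\gamma>0$. The Gaussian examples with $\gamma<1/2$ thus separate pairwise from
joint normality.
\end{remark}

\end{document}
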